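\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Cc}{\mathcal C}
\newcommand{\Ell}{\mathcal L}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Kk}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\emme}{\mathfrak m}
\newcommand{\sav}[1]{\left\langle#1\right\rangle_s}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\title{A note on the consistency of PAC-Bayesian training\\ with the misclassification loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide stochastic network can be trained directly on a PAC-Bayes bound for the misclassification loss, and it then follows a regularised kernel gradient flow. We ask whether this flow learns as the sample grows. For every non-affine Lipschitz activation, we give a noiseless problem on which its error stays arbitrarily close to $1/2$ at all times, although the optimal bound tends to zero. We then determine which kernels avoid such failures. Started at zero, the flow of a universal kernel is consistent for all finitely supported distributions if and only if the kernel satisfies a maximum principle. Under a strict form of the principle, every stationary point of the non-convex objective is consistent for every distribution. The Laplace kernel on an interval is an example. By contrast, on a sphere of dimension at least two, every rotation-invariant universal kernel is driven arbitrarily close to chance level by a suitable pair of concentric circles.
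\end{abstract}

\section{Introduction}\label{sec:intro}
PAC-Bayesian training fits a stochastic predictor by descending the gradient of a generalisation bound (see, \textit{e.g.}, \citealp{dziugaite17}). If the output of the predictor is Gaussian, the probability of misclassification is a smooth function of the mean output, and no surrogate loss is needed. \citet{germain09} used this to train linear and kernel classifiers, building on \citet{langford02}. \citet{clerico23wide} did the same for wide shallow stochastic networks, and obtained tighter certificates than with surrogate losses. \citet{clericoguedj} then identified the infinite-width dynamics of such a network: a gradient flow driven by a neural tangent kernel (NTK; \citealp{jacot18}), with a restoring term due to the KL penalty. They solved it for the quadratic loss, and left the equation for the misclassification loss to numerical integration. Related analyses of regularised wide networks deal with convex losses \citep{huang22,plenk26}.

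We ask whether the equation for the misclassification loss \emph{learns}: does the error of its solution approach the Bayes error as the sample grows? There are two reasons to expect so. Global minimisers of objectives of this type are consistent \citep{mcallester11}. Also, if the kernel is strictly positive definite and the labels are noiseless, the gradient of the empirical loss never vanishes, while the weight of the penalty tends to zero.

For stochastic networks the answer is nevertheless negative, and the error can remain arbitrarily close to that of a coin toss (Theorem~\ref{thm:net}). The cause is a property of the kernel: its interpolants can overshoot the values that they interpolate. Our main result (Theorem~\ref{thm:main}) shows that overshoot is the only obstruction for finitely supported distributions. It also shows that, if overshoot is excluded strictly, then \emph{all} stationary points are consistent for \emph{all} distributions, with arbitrary label noise and no margin condition. Finally, no choice of rotation-invariant kernel repairs the method on a sphere of dimension two or more (Theorem~\ref{thm:circles}).

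That non-convex losses can trap gradient descent has long been known for a single neuron in a fixed dimension \citep{brady89,auer95}, whereas linear independence of the inputs is a classical condition excluding bad local minima \citep{gori92}. Our counterexamples have linearly independent features. In the positive direction, \citet{mei18} and \citet{diakonikolas20} prove that stationary points of certain non-convex losses are good linear classifiers, under assumptions on the input distribution and on the labels. We assume something of the kernel and nothing of the data. We know of no earlier characterisation of consistency for this flow, and of no earlier distribution-free guarantee for its stationary points. The condition on the kernel is not new. It is a signed form of the maximum principle of potential theory, it corresponds to the exact recovery condition of \citet{tropp04}, and \citet{song13} used it to construct kernel spaces with an $\ell^1$ norm.

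\paragraph{Outline.} Section~\ref{sec:setting} fixes the notation and Section~\ref{sec:net} treats the stochastic network. General kernels are studied in Section~\ref{sec:general}. Section~\ref{sec:laplace} gives kernels for which training succeeds, and Section~\ref{sec:sphere} deals with rotation-invariant kernels. Section~\ref{sec:conclusion} discusses the scope of the results, and Appendix~\ref{app} contains the remaining proofs.

\section{Setting and notation}\label{sec:setting}
Let $\X$ be a compact metric space and $\Z=\X\times\{\pm1\}$. The sample $s$ consists of $m$ independent draws from a distribution $\mu$ on $\Z$, and $\sav{g(X,Y)}$ is the average of $g$ over $s$. We call $\mu$ \emph{noiseless} if the label is a function of the input. Let $\gamma$ be the standard normal density and $\ell(u)=\int_u^\infty\gamma$. A classifier that predicts the sign of an $\mathcal N(M(x),1)$ variable errs on $(x,y)$ with probability $\ell(yM(x))$. We call $yM(x)$ the \emph{margin}, and set
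$$\Ell_s(M)=\sav{\ell(YM(X))}\,,\qquad \Ell_\mu(M)=\E_\mu[\ell(YM(X))]\,.$$
The Bayes error is denoted by $\Ell^\star_\mu$.

Let $\Theta$ be a continuous positive semi-definite kernel on $\X$, with reproducing kernel Hilbert space $(\Hh,\|\cdot\|)$. We write $\Theta_x=\Theta(x,\cdot)$ and $\Theta_{\max}=\max_x\Theta(x,x)$. The kernel is \emph{universal} if $\Hh$ is dense in the continuous functions, in which case its Gram matrices at distinct points are invertible. We study the objective
\begin{equation}\label{eq:obj}
\Cc_s(M)=\Ell_s(M)+\frac\lambda2\|M-M(0)\|^2
\end{equation}
on $M(0)+\Hh$, and its gradient flow
\begin{equation}\label{eq:flow}
\partial_tM(x;t)=\sav{Y\,\Theta(x,X)\,\gamma(M(X;t))}-\lambda\big(M(x;t)-M(x;0)\big)\,.
\end{equation}

In \citet{clericoguedj}, $\X$ is the sphere of radius $\sqrt{n_0}$ in $\R^{n_0}$. The network has $n$ hidden units, a Lipschitz activation $\phi$, and Gaussian weights of unit variance. Their means $\emme$ are initialised as independent standard normals and then trained. Dividing the mean output by the limiting standard deviation $\sigma$ of the output gives
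\begin{equation}\label{eq:net}
M(x)=\frac1{\sigma\sqrt n}\sum_{j=1}^n\emme^2_j\,\psi\Big(\frac{\emme^1_j\cdot x}{\sqrt{n_0}}\Big)\,,\qquad\psi=\phi*\gamma\,,
\end{equation}
where the superscripts index the layers. At infinite width, $M$ obeys \eqref{eq:flow} and $M(0)$ is a centred Gaussian process with a covariance $\Sigma$. If $c_k$ are the orthonormal Hermite coefficients of $\phi(\sqrt2\,\cdot)/\sigma$, Mehler's formula puts the two kernels in the form
\begin{equation}\label{eq:kernels}
\Sigma(x,x')=\sum_{k\ge0}c_k^2\Big(\frac{x\cdot x'}{2n_0}\Big)^k\,,\qquad
\Theta(x,x')=\sum_{k\ge0}(k+1)\,c_k^2\Big(\frac{x\cdot x'}{2n_0}\Big)^k\,.
\end{equation}
For $\lambda=1/(\eta\sqrt{8m})$, with $\eta>0$ and the confidence level fixed, the PAC-Bayes bound on $\Ell_\mu$ equals $\Cc_s$ plus a constant of order $m^{-1/2}$.

\section{The stochastic network}\label{sec:net}
Because $\gamma$ is even, an example with a very negative margin pulls on the flow as weakly as one with a very positive margin. Now place a negative example midway between two nearby positive ones. With a smooth kernel, raising $M$ at the outer points raises it even more at the centre, so the negative example never comes to dominate the gradient. This happens even when the classes are almost balanced.

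\begin{theorem}\label{thm:net}
Let $n_0\ge2$, let $\phi$ be Lipschitz and not affine, and let $\eps\in(0,1/2)$. There are a noiseless distribution $\mu$ on three points and a constant $C$ such that, for each $m\ge C$, the following hold with probability at least $1-\eps$ over the sample and the initialisation.
\begin{enumerate}
\item[(a)] For all $\lambda\ge0$ and $t\ge0$, the infinitely wide network satisfies $\Ell_\mu(M(t))\ge\frac12-\eps$.
\item[(b)] For all $\lambda\geq0$, $\inf\Cc_s\le m^{-1/2}+C\lambda\log m$.
\end{enumerate}
With the same probability, (a) holds for the network \eqref{eq:net} of finite width $n\ge2$, trained by gradient flow on $\Ell_s(M)+\frac\lambda2\|\emme-\emme(0)\|_F^2$, for all $\lambda\in(0,1]$ with $n/\log n\ge C\log(2/\lambda)$.
\end{theorem}
Thus the best PAC-Bayes bound is $O(\log m/\sqrt m)$, and training never comes near it.

\begin{proof}
Take points $x_{-1},x_0,x_1$ on a great circle, at angles $-\delta,0,\delta$, with $\delta\in(0,1)$ to be chosen. Give $x_0$ the label $y_0=-1$ and the mass $q=(1-\eps)/2$. Give each of $x_{\pm1}$ the label $y_{\pm1}=1$ and the mass $p/2$, where $p=1-q$. Write $M_j=M(x_j)$ and $\Theta_{ij}=\Theta(x_i,x_j)$.

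Fix $\tau<1<\beta$ with $\beta q<\tau p$. For large $m$, with probability at least $1-\eps/4$ the empirical masses satisfy
\begin{equation}\label{eq:masses}
\beta\hat p_0<2\tau\min(\hat p_1,\hat p_{-1})\,.
\end{equation}
By \eqref{eq:kernels}, both kernels are smooth even functions of the angle $\alpha$ between their arguments, and $\Theta=\theta_0-\theta_2\alpha^2+O(\alpha^4)$ with $\theta_0,\theta_2>0$. The first and second differences of $M(0)$ therefore have variances $O(\delta^2)$ and $O(\delta^4)$. By Chebyshev's inequality there is a $K$, independent of $\delta$, such that with probability at least $1-\eps/2$
\begin{equation}\label{eq:init}
|M_0(0)|\le K\,,\qquad|M_{\pm1}(0)-M_0(0)|\le K\delta\,,\qquad|2M_0(0)-M_1(0)-M_{-1}(0)|\le K\delta^2\,.
\end{equation}
We work on these two events.

For $w\in[0,\infty)^3$ put $\bar w=w_1+w_{-1}$, and consider the closed convex cone $\Kk=\{w\in[0,\infty)^3:w_0\le\tau\bar w\}$. Suppose that $w\in\Kk$ and that
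\begin{equation}\label{eq:repr}
\Big|M_j-M_j(0)-\sum_iy_iw_i\Theta_{ij}\Big|\le\delta^3\bar w\qquad\text{for }j=-1,0,1\,.
\end{equation}
Expanding the kernel gives
\begin{align*}
M_j&=M_j(0)+\theta_0(\bar w-w_0)+O(\delta^2\bar w)\,,\\
2M_0-M_1-M_{-1}&\ge-K\delta^2+2\theta_2\delta^2(\bar w-w_0)-O(\delta^3\bar w)\,.
\end{align*}
Since $\bar w-w_0\ge(1-\tau)\bar w$, there are $B\geq1$ and $c>0$ such that, for all small $\delta$,
\begin{equation}\label{eq:large}
\bar w\ge B\quad\Longrightarrow\quad M_{\pm1}\ge\max(1,c\bar w)\quad\text{and}\quad M_0\ge\tfrac12(M_1+M_{-1})\,.
\end{equation}
We claim that, once $\delta$ is fixed small enough,
\begin{equation}\label{eq:jensen}
\gamma(M_0)\le\frac\beta2\big(\gamma(M_1)+\gamma(M_{-1})\big)\,,\qquad
\ell(M_0)\le\frac12\big(\ell(M_1)+\ell(M_{-1})\big)+\frac\eps2\,.
\end{equation}
For $\bar w\ge B$ this follows from \eqref{eq:large}, as $\gamma$ and $\ell$ are convex and decreasing on $[1,\infty)$. For $\bar w\le B$ it holds because the $M_j$ are bounded uniformly in $\delta$ and differ by $O(\delta)$.

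Along \eqref{eq:flow}, define
\begin{equation}\label{eq:w}
g_i(t)=\hat p_i\,\gamma(M_i(t))\,,\qquad w(t)=\int_0^te^{-\lambda(t-t')}g(t')\,\dd t'\,.
\end{equation}
With this $w$, the left side of \eqref{eq:repr} vanishes. Hence, whenever $w(t)\in\Kk$, \eqref{eq:masses} and \eqref{eq:jensen} give
$$g_0(t)<\tau\big(g_1(t)+g_{-1}(t)\big)\,.$$
This applies at $t=0$. If the strict inequality failed at some first time $t$, then $w(t)$ would lie in $\Kk$ by \eqref{eq:w}, a contradiction. So $w(t)\in\Kk$ for all $t$, and \eqref{eq:jensen} yields
$$\Ell_\mu(M(t))=\frac p2\big(\ell(M_1)+\ell(M_{-1})\big)+q\big(1-\ell(M_0)\big)\ge q-\frac\eps2=\frac12-\eps\,.$$

As $\phi$ is not affine, $c_k\ne0$ for some $k\ge2$. Then $\Hh$ contains the homogeneous polynomials of degree $k$, which can take arbitrary values at three pairwise non-parallel points. So some $M$ has $M_j=y_j\sqrt{\log m}$ for all $j$ and $\|M-M(0)\|^2\le C\log m$, which proves (b). The case of finite width, for which we allowed an error in \eqref{eq:repr}, is completed in Appendix~\ref{app:width}.
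\end{proof}

The proof of (a) uses only that $w(t)$ is a non-negative superposition of earlier values of $g$. It therefore covers gradient descent with any step size $h\le1/\lambda$. It also covers the gradient flow of any smooth bound that increases with the empirical loss and with the KL divergence, including the general regularisers of \citet{clericoguedj}. Replacing $\eps$ by $\eps/k$ gives a distribution that defeats $k$ independent restarts.

\section{General kernels}\label{sec:general}
From now on $\Theta$ is universal and $M(0)=0$. This is the usual setting for kernel classifiers. A network realises it if its hidden units are initialised in identical pairs with opposite output means. We let $\lambda=\lambda_m$ be any fixed sequence with
$$\lambda_m\to0\qquad\text{and}\qquad m\lambda_m\to\infty\,,$$
as is the case for $\lambda_m=1/(\eta\sqrt{8m})$. The stationary points of \eqref{eq:obj} are the solutions of
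\begin{equation}\label{eq:stat}
\lambda M=\sav{Y\gamma(M(X))\,\Theta_X}\,.
\end{equation}
They satisfy $\lambda\|M\|^2=\sav{YM(X)\gamma(M(X))}\le1$. The Rademacher bound for a Lipschitz loss on a ball of $\Hh$ \citep{bartlett02} gives
\begin{equation}\label{eq:rad}
\E\sup_{\|M\|^2\le1/\lambda}|\Ell_s(M)-\Ell_\mu(M)|=O\big((m\lambda)^{-1/2}\big)\,.
\end{equation}
By universality, $\inf_{h\in\Hh}\Ell_\mu(h)=\Ell_\mu^\star$. Comparison with a fixed $h$ then shows that the error of the global minimisers tends to $\Ell^\star_\mu$ in probability, for every $\mu$. Any failure below is thus a failure of optimisation.

We say that the flow is \emph{consistent} for $\mu$ if $\limsup_{t\to\infty}\Ell_\mu(M(t))$ tends to $\Ell_\mu^\star$ in probability as $m\to\infty$. We say that the objective is \emph{benign} for $\mu$ if the supremum of $\Ell_\mu$ over all stationary points does so. The second property implies the first, because the flow stays in a bounded subset of a finite-dimensional space and its limit points are stationary.

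\subsection{The maximum principle}
For a finite set $S\subset\X$ and a point $x\notin S$, let $\Theta_S$ be the Gram matrix and $\Theta_{Sx}=(\Theta(x',x))_{x'\in S}$. The Lebesgue function of kernel interpolation is
$$\Lambda(x,S)=\|\Theta_S^{-1}\Theta_{Sx}\|_1=\max\Big\{|h(x)|:h\in\operatorname{span}\{\Theta_{x'}:x'\in S\},\ \max_S|h|\le1\Big\}\,,$$
with $\Lambda(x,\emptyset)=0$. We say that $\Theta$ satisfies the \emph{maximum principle} if $\Lambda(x,S)\le1$ for all such $x$ and $S$. It satisfies the \emph{strict maximum principle} if, for each $x$ and each open set $U\ni x$,
$$\sup_{S\cap U=\emptyset}\Lambda(x,S)<1\,.$$
If $A=\Theta_S^{-1}$ and $x\in S$, block inversion gives
\begin{equation}\label{eq:dom}
\sum_{x'\ne x}|A_{xx'}|=A_{xx}\,\Lambda(x,S\setminus\{x\})\,.
\end{equation}
So the maximum principle says that all inverse Gram matrices are diagonally dominant.

\subsection{Characterisation of consistency}
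\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\Theta$ satisfies the maximum principle.
\item[(ii)] The objective is benign for every finitely supported distribution.
\item[(iii)] The flow is consistent for every noiseless finitely supported distribution.
\end{enumerate}
Moreover, if $\Theta$ satisfies the strict maximum principle, then the objective is benign, and the flow is consistent, for every distribution on $\Z$.
\end{theorem}

We deduce this from two propositions, proved in Appendices~\ref{app:oracle} and~\ref{app:trap}. The first compares an arbitrary stationary point with the randomised classifier whose mean prediction is a function $f$. Let
$$\Psi(t)=\int_0^t\frac{\dd r}{\gamma(r)}\,.$$

\begin{prop}\label{prop:oracle}
Assume the maximum principle. Let $\lambda>0$, let $M$ solve \eqref{eq:stat}, and put $u=\lambda\Psi\circ M$. Then, for every $f\in\Hh$ with $\|f\|_\infty\le1$,
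\begin{equation}\label{eq:oracle}
\Ell_s(M)\le\frac12\sav{1-Yf(X)}+\frac12\|f\|\sav{|u(X)|}^{1/2}\,.
\end{equation}
As $\lambda\to0$, $\sav{|u(X)|}\to0$ uniformly over all samples with inputs in a given finite set and over all their stationary points. Under the strict maximum principle, no restriction on the samples is needed.
\end{prop}

The second describes traps that survive sampling noise for all time.

\begin{prop}\label{prop:trap}
Let $\pi_1,\pi_2$ be distributions on $\Z$ with disjoint supports, let $e_j=\int y\,\Theta_x\,\dd\pi_j(x,y)$, and let $\tau_0\in[0,1)$. Assume that, for each $\tau\in[0,\tau_0]$, the margin of $e_1+\tau e_2$ equals a constant $a(\tau)$ on $\supp\pi_1$ and a constant $-b(\tau)$ on $\supp\pi_2$, with
$$b(\tau)>a(\tau)>0\,.$$
Then there are $C,\lambda_0>0$ such that the following holds for all $p\in[1/2,1]$ and $\lambda\in(0,\lambda_0]$, when $\mu=p\pi_1+(1-p)\pi_2$. There is a curve $\bar M(t)$ in $\Hh$ with constant margins $r_1(t)$ on $\supp\pi_1$ and $-r_2(t)$ on $\supp\pi_2$, where $r_2\ge r_1\ge0$, such that
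\begin{equation}\label{eq:track}
\sup_{t\ge0}\|M(t)-\bar M(t)\|_\infty\le C\Big(|1-p-p\tau_0|+\xi\sqrt{\log(1/\lambda)}\Big)
\end{equation}
whenever the right side is less than $1$. Here $\xi\geq0$ is a function of the sample with $\E\xi\le Cm^{-1/2}$.
\end{prop}
Since $m\lambda_m\to\infty$, the term $\xi\sqrt{\log(1/\lambda_m)}$ tends to zero in probability.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume either that (i) holds and $\mu$ has finite support, or that the strict principle holds. By Proposition~\ref{prop:oracle}, \eqref{eq:rad} and the law of large numbers, all stationary points satisfy
$$\Ell_\mu(M)\le\tfrac12\E_\mu[1-Yf(X)]+o(1)\,,$$
where $f\in\Hh$ is fixed with $\|f\|_\infty\le1$, and the remainder tends to zero in probability, uniformly in $M$. By universality, such functions $f$ approximate the Bayes classifier in $L^1(\mu)$. This proves (i)$\Rightarrow$(ii) and the last claim. We have already noted that (ii)$\Rightarrow$(iii).

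Suppose that (i) fails, and choose $x_*$ and $S$ with $\Lambda(x_*,S)>1$ and $|S|$ minimal. By minimality and \eqref{eq:dom}, $\Theta_S^{-1}$ is diagonally dominant. Let $y\in\{\pm1\}^S$ be a sign vector of $\Theta_S^{-1}\Theta_{Sx_*}$, and let $\nu=\Theta_S^{-1}y$. Diagonal dominance gives $y_x\nu_x\ge0$ for all $x\in S$. The function
$$h=\sum_{x\in S}\nu_x\Theta_x=\sum_{x\in S}|\nu_x|\,y_x\Theta_x$$
equals $y$ on $S$, and $h(x_*)=\Lambda(x_*,S)>1$. So Proposition~\ref{prop:trap} applies with
$$\pi_1=\frac1{\|\nu\|_1}\sum_{x\in S}|\nu_x|\,\delta_{(x,y_x)}\,,\qquad\pi_2=\delta_{(x_*,-1)}\,,\qquad\tau_0=0\,.$$
Fix $p\in[1/2,1)$ with $C(1-p)\le1/2$. With probability tending to one, the margin of $M(t)$ at $(x_*,-1)$ is at most $1$ for all $t$. Then $\Ell_\mu(M(t))\ge(1-p)\ell(1)$ although $\Ell^\star_\mu=0$, so (iii) fails.
\end{proof}

\section{The example of the Laplace kernel}\label{sec:laplace}
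Let $\X$ be a compact interval and $\Theta(x,x')=e^{-|x-x'|}$, a universal kernel. That it satisfies the maximum principle was shown by \citet{song13}. We check the strict form. A function $h\in\operatorname{span}\{\Theta_{x'}:x'\in S\}$, viewed on $\R$, vanishes at infinity and solves $h''=h$ off $S$. It has no positive local maximum or negative local minimum off $S$, so $\sup_\R|h|=\max_S|h|$. If $S$ avoids $(x-r,x+r)$, then
$$h(x)=\frac{h(x-r)+h(x+r)}{2\cosh r}\,,\qquad\text{whence}\qquad\Lambda(x,S)\le\frac1{\cosh r}<1\,.$$
By Theorem~\ref{thm:main}, any procedure that returns a stationary point of \eqref{eq:obj} is universally consistent for this kernel.

The same argument applies on the unit circle to the kernel $\cosh(\pi-\alpha)$, where $\alpha\in[0,\pi]$ is the geodesic distance. Its Fourier coefficients are proportional to $1/(1+k^2)$, so it is universal. On the circle, then, some rotation-invariant kernels succeed.

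\section{An application to rotation-invariant kernels}\label{sec:sphere}
One might now blame Theorem~\ref{thm:net} on the smoothness of \eqref{eq:kernels}, and hope that another architecture would do better. The next result rules this out as soon as $n_0\ge3$. It needs no smoothness, so it covers the Gaussian, Laplace and Mat\'ern kernels, as well as every continuous universal NTK of a fully connected network with isotropic initialisation.

\begin{theorem}\label{thm:circles}
Let $\X$ be a sphere in $\R^{n_0}$ with $n_0\ge3$, and let $\Theta$ be a continuous universal kernel that depends only on $x\cdot x'$. For every $\eps\in(0,1/2)$ there is a noiseless distribution $\mu$, whose classes are uniform on two concentric circles, such that with probability tending to one as $m\to\infty$
$$\inf_{t\ge0}\Ell_\mu(M(t))\ge\frac12-\eps\,.$$
\end{theorem}

\begin{proof}
We restrict $\Theta$ to a great two-dimensional sphere, which we rescale to unit radius. By \citet{schoenberg42}, $\Theta(x,x')=\sum_ka_kP_k(x\cdot x')$ there, with $P_k$ the Legendre polynomials, $a_k\ge0$ and $\sum_ka_k<\infty$. Let $z_\alpha\in\Hh$ be the average of $\Theta_x$ over the circle of colatitude $\alpha$. The addition formula gives
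$$\langle z_\alpha,z_{\alpha'}\rangle=\sum_ka_kP_k(\cos\alpha)P_k(\cos\alpha')\,.$$
We will use two properties of the curve $\alpha\mapsto z_\alpha$: its norm is not constant, and its quadratic variation vanishes.

The function $N(\alpha)=\|z_\alpha\|^2$ is continuous. It satisfies $N(\alpha)<N(0)$ on $(0,\pi)$, since $\Theta$ is not constant and $|P_k|<1$ on $(-1,1)$ for $k\ge1$. So we can choose $0<\alpha_-<\alpha_+<\pi/2$ such that $N\ge N(0)/2$ on $I=[\alpha_-,\alpha_+]$ and $D=N(\alpha_-)-N(\alpha_+)>0$.

For $k\geq1$, Bernstein's inequality states that $|P_k(\cos\alpha)|\le\sqrt{2/(\pi k\sin\alpha)}$ \citep[Theorem~7.3.3]{szego75}. Together with $(1-t^2)P_k'(t)=k(P_{k-1}(t)-tP_k(t))$, it shows that on $I$ the function $\alpha\mapsto P_k(\cos\alpha)$ is $O(k^{-1/2})$ and its derivative is $O(k^{1/2})$. Divide $I$ into $J$ equal steps, with endpoints $\alpha_0<\dots<\alpha_J$. By dominated convergence,
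$$V_J=\sum_{j<J}\|z_{\alpha_j}-z_{\alpha_{j+1}}\|^2\le C\sum_{k\ge1}a_k\min\Big(\frac Jk,\frac kJ\Big)\longrightarrow0\qquad\text{as }J\to\infty\,.$$
The decrements of $N$ over these steps sum to $D$. Hence there is a step for which, writing $z_{\rm in}=z_{\alpha_j}$ and $z_{\rm out}=z_{\alpha_{j+1}}$, the numbers
$$d=\|z_{\rm in}\|^2-\|z_{\rm out}\|^2\qquad\text{and}\qquad v=\|z_{\rm in}-z_{\rm out}\|^2$$
satisfy $d>Dv/(2V_J)$. In particular $d>0$, and both $v$ and $v/d$ tend to zero as $J\to\infty$.

Let $\pi_1$ be uniform on the outer circle with label $+1$, and $\pi_2$ uniform on the inner circle with label $-1$. Put $q=(1-\eps)/2$, $p=1-q$ and $\tau_0=q/p<1$. By rotation invariance, $e_1+\tau e_2=z_{\rm out}-\tau z_{\rm in}$ is constant on each circle. Its values $a(\tau)$ and $b(\tau)$ there are its inner products with $z_{\rm out}$ and $z_{\rm in}$ respectively. Thus
$$a(\tau)\ge(1-\tau)\|z_{\rm out}\|^2-\sqrt v\,\|z_{\rm out}\|\,,\qquad b(\tau)-a(\tau)=\frac{d-v}2-\tau\,\frac{d+v}2\,.$$
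For large $J$, both are positive for all $\tau\in[0,\tau_0]$. Fix such a $J$ and apply Proposition~\ref{prop:trap} to $\mu=p\pi_1+q\pi_2$. As $1-p-p\tau_0=0$, the right side of \eqref{eq:track} tends to zero in probability. The claim follows, since $\ell$ is Lipschitz and
$$\Ell_\mu(\bar M(t))=p\,\ell(r_1)+q\big(1-\ell(r_2)\big)\ge q=\frac12-\frac\eps2\,.$$
\end{proof}

The constant $1/2$ is optimal. Along the flow $\Cc_s(M(t))\le\Cc_s(0)=1/2$, so \eqref{eq:rad} gives $\sup_t\Ell_\mu(M(t))\le1/2+o(1)$ in probability for every $\mu$.

\section{Conclusion}\label{sec:conclusion}
Universality of the kernel is enough for the global minimiser of the PAC-Bayesian misclassification objective to be consistent. For gradient flow to be consistent on all distributions, the kernel must also satisfy a maximum principle, and the strict form of that principle is sufficient. The kernels of wide shallow stochastic networks do not meet this requirement. Their certificates remain valid, but training may stall near chance level on problems for which an almost perfect certificate exists.

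Our negative results concern the worst case, and do not contradict the good performance observed on benchmarks. Theorems~\ref{thm:main} and~\ref{thm:circles} assume $M(0)=0$, whereas Theorem~\ref{thm:net} allows for the random initialisation. We have not obtained sharp rates in the consistent case. We have also not settled universal consistency for the borderline kernels that satisfy the maximum principle but not its strict form.

\appendix
\section{Appendix}\label{app}
\subsection{Proof of Proposition~\ref{prop:oracle}}\label{app:oracle}
We treat the inverse Gram matrix as a signed Dirichlet form. The decomposition \eqref{eq:BD} is the finite analogue of the Beurling--Deny formula (see \citealp{fukushima11}), and \eqref{eq:SV} is the estimate behind the Stroock--Varopoulos inequality.

Let $S$ be any finite set containing the inputs of $s$, and let $A=\Theta_S^{-1}$. For functions on $S$, define the inner product $[f,g]=f^\top Ag$. Then $[f,f]$ is the squared norm of the minimum-norm interpolant of $f$, so $[f,f]\le\|f\|^2$ for $f\in\Hh$. By \eqref{eq:stat}, for every $g:S\to\R$,
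\begin{equation}\label{eq:weak}
\lambda[M,g]=\sav{Y\gamma(M(X))\,g(X)}\,.
\end{equation}
Put $k_x=A_{xx}-\sum_{x'\ne x}|A_{xx'}|$, which is non-negative by \eqref{eq:dom}. Write $A_{xx'}=-\varsigma_{xx'}|A_{xx'}|$ with $\varsigma_{xx'}=\varsigma_{x'x}\in\{\pm1\}$. Then
\begin{equation}\label{eq:BD}
[f,g]=\sum_xk_xf_xg_x+\frac12\sum_{x\ne x'}|A_{xx'}|\,(f_x-\varsigma_{xx'}f_{x'})(g_x-\varsigma_{xx'}g_{x'})\,.
\end{equation}

\paragraph{A bound on $u$.} Let $G(t)=\int_0^t\gamma^{-2}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:SV}
\big(\Psi(t)-\Psi(t')\big)^2\le(t-t')\big(G(t)-G(t')\big)\,.
\end{equation}
Both $\Psi$ and $G$ are odd. Applying \eqref{eq:SV} to each term of \eqref{eq:BD}, with $t=M_x$ and $t'\in\{0,\pm M_{x'}\}$, we get $[\Psi\circ M,\Psi\circ M]\le[M,G\circ M]$. Also $\gamma(t)|G(t)|\le|\Psi(t)|$, because $\gamma(t)\le\gamma(r)$ for $|r|\le|t|$. By \eqref{eq:weak},
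\begin{equation}\label{eq:energy}
[u,u]\le\lambda\sav{Y\gamma(M(X))\,G(M(X))}\le\sav{|u(X)|}\,.
\end{equation}
On $S$ we have $u(x)^2\le\Theta_{\max}[u,u]$, so \eqref{eq:energy} implies $[u,u]\le\Theta_{\max}$. Any two points can be added to $S$. Hence, for all $x,x'\in\X$,
\begin{equation}\label{eq:equi}
|u(x)|\le\Theta_{\max}\,,\qquad|u(x)-u(x')|\le\Theta_{\max}^{1/2}\|\Theta_x-\Theta_{x'}\|\,.
\end{equation}

\paragraph{The comparison inequality.} Let $T=1-2\ell$. This function is odd, and $\Ell_s(M)=\frac12\sav{1-YT(M(X))}$. For $t\in\R$ and $a\in[-1,1]$, define
$$v(t,a)=\frac{a-T(t)}{\gamma(t)}=(1+a)\frac{\ell(t)}{\gamma(t)}-(1-a)\frac{\ell(-t)}{\gamma(-t)}\,.$$
The Mills ratio $\ell(t)/\gamma(t)=\int_0^\infty e^{-tr-r^2/2}\,\dd r$ is decreasing, so $v$ is decreasing in $t$. Thus, for $t'\le r\le t$ and $a,a'\in[-1,1]$,
$$v(t,a)-v(t',a')\le v(r,a)-v(r,a')=\frac{a-a'}{\gamma(r)}\,.$$
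Integrating over $r\in[t',t]$ gives
\begin{equation}\label{eq:pair}
(t-t')\big(v(t,a)-v(t',a')\big)\le(a-a')\big(\Psi(t)-\Psi(t')\big)\,.
\end{equation}
By symmetry this also holds for $t<t'$. Note that $v(-t,-a)=-v(t,a)$. Let $g(x)=v(M(x),f(x))$, and apply \eqref{eq:pair} to each term of \eqref{eq:BD}, with $(t,a)=(M_x,f_x)$ and with $(t',a')$ equal to $(0,0)$ or $\varsigma_{xx'}(M_{x'},f_{x'})$. We obtain $[M,g]\le[f,\Psi\circ M]$. By \eqref{eq:weak} and \eqref{eq:energy},
$$\sav{Y\big(f(X)-T(M(X))\big)}=\lambda[M,g]\le[f,u]\le\|f\|\sav{|u(X)|}^{1/2}\,,$$
which is \eqref{eq:oracle}.

\paragraph{Vanishing of the remainder.} Take any sequence of samples, of parameters $\lambda\to0$, and of corresponding stationary points. By \eqref{eq:equi} and the Arzel\`a--Ascoli theorem, after passing to a subsequence, $u$ converges uniformly to a continuous function $u_\infty$. It suffices to show that $u_\infty$ vanishes on $\X$ in the strict case, and on the given finite set otherwise.

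Define $R\to\infty$ by $\lambda\Psi(R)=1$. As $t\to\infty$ we have $\Psi(t)\sim1/(t\gamma(t))$, and so $\lambda\Psi(R+c/R)\to e^c$ for each $c\in\R$. Since $\Psi$ is increasing and $u$ is bounded, we obtain the following facts.
\begin{enumerate}
\item $\|M\|_\infty\le R+O(1/R)$.
\item Uniformly on any set where $|u_\infty|$ is bounded away from zero, $|M|=R+O(1/R)$ and $\gamma(M)/\lambda=\gamma(M)\Psi(|M|)/|u|=O(1/R)$.
\item If $u_\infty(x)=0$, then $R\,(R-|M(x)|)\to\infty$.
\end{enumerate}

Assume the strict principle, and suppose that $u_\infty(x)\ne0$. Let $U$ be the open set where $|u_\infty|>|u_\infty(x)|/2$, and let $\Lambda_0<1$ be the supremum of $\Lambda(x,S)$ over finite sets $S$ disjoint from $U$. Use \eqref{eq:stat} to write $M=M'+M''$, where $M'$ collects the terms whose inputs lie in $U$. The second fact gives $\|M'\|_\infty=O(1/R)$. With the first two facts,
$$R-O(1/R)\le|M''(x)|\le\Lambda_0\|M''\|_\infty\le\Lambda_0R+O(1/R)\,,$$
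which is impossible.

Assume now only the maximum principle, and let all the inputs lie in a fixed finite set $S$. Let $z=\sign u_\infty\in\{0,\pm1\}^S$, and consider any $x\in S$ with $z_x\ne0$. Eventually $z_xM_x=|M_x|$, and then
$$z_x(AM)_x=k_x|M_x|+\sum_{x'\ne x}|A_{xx'}|\big(|M_x|-z_x\varsigma_{xx'}M_{x'}\big)\,.$$
The left side is $O(1/R)$, by \eqref{eq:stat} and the second fact. Every term on the right is at least $-O(1/R)$, by the first two facts. So every term is $O(1/R)$. This forces $k_x=0$. By the last two facts, it also forces $z_x=\varsigma_{xx'}z_{x'}$ whenever $A_{xx'}\ne0$. Now \eqref{eq:BD} gives $[z,z]=0$, and hence $z=0$.\qed

\subsection{Proof of Proposition~\ref{prop:trap}}\label{app:trap}
All constants below are independent of $p$, $\lambda$ and the sample.

\paragraph{The reference curve.} Let $\bar M=w_1e_1+w_2e_2$, $r_1=\langle\bar M,e_1\rangle$ and $r_2=-\langle\bar M,e_2\rangle$, where
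\begin{equation}\label{eq:ref}
\dot w_1=p\,\gamma(r_1)-\lambda w_1\,,\qquad\dot w_2=p\tau_0\,\gamma(r_2)-\lambda w_2\,,\qquad w_1(0)=w_2(0)=0\,.
\end{equation}
On the cone $\{w_1\geq0,\ 0\le w_2\le\tau_0w_1\}$, the margins of $\bar M$ on the two supports are $r_1$ and $-r_2$. By the assumption and the compactness of $[0,\tau_0]$, there are $c>0$ and $\theta>1$ such that, on this cone,
$$cw_1\le r_1\le Cw_1\,,\qquad r_2\ge\theta r_1\,.$$
In particular $\gamma(r_2)\le\gamma(r_1)$, so the vector $(p\gamma(r_1),p\tau_0\gamma(r_2))$ lies in the cone. Euler steps of size at most $1/\lambda$ therefore preserve the cone, and so does the flow \eqref{eq:ref}. From $\dot w_1\le\gamma(cw_1)-\lambda w_1$ we get, for $\lambda\le1/2$,
\begin{equation}\label{eq:supw}
\sup_tw_1(t)\le C\sqrt{\log(1/\lambda)}\,.
\end{equation}

\paragraph{The deviation.} Define
$$\hat e_j=\sav{Y\Theta_X\,\mathbf 1\{(X,Y)\in\supp\pi_j\}}\,,\qquad\xi=\|\hat e_1-pe_1\|+\|\hat e_2-(1-p)e_2\|\,.$$
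A variance computation gives $\E\xi\le2\sqrt{\Theta_{\max}/m}$. The difference $E=M-\bar M$ starts at zero and satisfies
$$\partial_tE=-\lambda E+\sav{Y\Theta_X\big(\gamma(M(X))-\gamma(\bar M(X))\big)}+\gamma(r_1)(\hat e_1-pe_1)+\gamma(r_2)(\hat e_2-p\tau_0e_2)\,.$$
We work up to the first time at which $\|E\|_\infty=1$. As $\gamma$ is even, the inner product of the second term with $E$ equals $\sav{E(X)^2\gamma'(\rho(X,Y))}$, where $\rho(X,Y)$ is within distance $1$ of the margin $Y\bar M(X)$. On $\supp\pi_1$ we have $\gamma'(\rho)\le0$ unless $r_1\le1$. On $\supp\pi_2$ we have $|\rho|\ge\theta r_1-1$. Since $\theta>1$, in both cases
$$\gamma'(\rho)\le C\gamma(r_1)e^{-r_1}\,,$$
and the same bound holds for $\gamma(r_2)$. Put $\kappa=|1-p-p\tau_0|$ and $\beta(t)=C_1\gamma(r_1)e^{-cw_1}$. If $C_1$ is large enough, then
\begin{equation}\label{eq:gron}
\tfrac12\partial_t\|E\|^2\le(\beta-\lambda)\|E\|^2+\big(\xi\gamma(r_1)+\kappa\beta\big)\|E\|\,.
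\end{equation}

By \eqref{eq:ref}, $\beta=(C_1/p)(\dot w_1+\lambda w_1)e^{-cw_1}$. The part involving $\dot w_1$ is the derivative of a bounded function. For the other part, choose $B$ such that $2C_1we^{-cw}\le1/2$ for $w\ge B$. If $\lambda_0$ is small, $\dot w_1$ is bounded below by a positive constant while $w_1\le B$, so the total time spent in that region is bounded. Consequently
\begin{equation}\label{eq:beta}
\int_{t'}^t\beta\le C+\frac\lambda2(t-t')\qquad\text{for all }0\le t'\le t\,.
\end{equation}
Gr\"onwall's inequality applied to \eqref{eq:gron} now gives
$$\|E(t)\|\le C\int_0^te^{-\lambda(t-t')/2}\big(\xi\gamma(r_1(t'))+\kappa\beta(t')\big)\,\dd t'\,.$$
For the first term, we use $\gamma(r_1)=(\dot w_1+\lambda w_1)/p$ and integrate by parts:
$$\int_0^te^{-\lambda(t-t')/2}(\dot w_1+\lambda w_1)\,\dd t'=w_1(t)+\frac\lambda2\int_0^te^{-\lambda(t-t')/2}w_1\,\dd t'\le2\sup w_1\,,$$
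which is controlled by \eqref{eq:supw}. For the second term, \eqref{eq:beta} bounds the integral of $\beta$ over every interval of length $1/\lambda$ by a constant. Summing a geometric series shows that this term contributes at most $C\kappa$.

As $\|E\|_\infty\le\Theta_{\max}^{1/2}\|E\|$, we have proved the bound in \eqref{eq:track} up to the first time at which $\|E\|_\infty=1$. If that bound is less than $1$, this time is infinite.\qed

\subsection{Finite width in Theorem~\ref{thm:net}}\label{app:width}
We keep the notation and the value of $\delta$ from Section~\ref{sec:net}, and constants may now depend on $\delta$. At every width, $M(0)$ is centred with covariance exactly $\Sigma$, so the probability bound for \eqref{eq:init} is unchanged. For large $n$, with probability at least $1-\eps/4$, we also have $\max_j|\emme_j^2(0)|\le2\sqrt{\log n}$ and, by the law of large numbers,
$$|\nabla M_i(\emme(0))\cdot\nabla M_j(\emme(0))-\Theta_{ij}|\le\delta^3/4\qquad\text{for all }i,j\,.$$
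Here $\nabla$ is the gradient with respect to $\emme$. The functions $\psi'=\phi'*\gamma$ and $\psi''=\phi'*\gamma'$ are bounded, so differentiating \eqref{eq:net} gives
$$\|\nabla M_j(\emme)-\nabla M_j(\emme(0))\|_F\le C'\sqrt{\frac{\log n}n}\,\|\emme-\emme(0)\|_F\,.$$
Hence there is a $c'>0$ such that, for all $\emme,\emme'$ in the ball $\mathcal B$ of radius $c'\sqrt{n/\log n}$ around $\emme(0)$,
\begin{equation}\label{eq:ball}
|\nabla M_i(\emme)\cdot\nabla M_j(\emme')-\Theta_{ij}|\le\delta^3/2\,.
\end{equation}

Define $g$ and $w$ by \eqref{eq:w}. The gradient flow satisfies
$$\emme(t)-\emme(0)=\int_0^te^{-\lambda(t-t')}\sum_iy_i\,g_i(t')\,\nabla M_i(\emme(t'))\,\dd t'\,.$$
While the flow stays in $\mathcal B$, the mean value theorem and \eqref{eq:ball} bound the left side of \eqref{eq:repr} by $\frac12\delta^3(\bar w+w_0)$. This is at most $\delta^3\bar w$ when $w\in\Kk$. The argument of Section~\ref{sec:net} therefore shows that $w(t)\in\Kk$ and $\Ell_\mu(M(t))\ge\frac12-\eps$ until the flow leaves $\mathcal B$.

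Up to that time, \eqref{eq:large} gives $\partial_t\bar w\le\gamma(c\bar w)-\lambda\bar w$ whenever $\bar w\ge B$. It follows that
$$\|\emme(t)-\emme(0)\|_F\le C'\bar w(t)\le C''\sqrt{\log(2/\lambda)}\,.$$
If $n/\log n\ge C\log(2/\lambda)$ with $C$ large enough, this is smaller than the radius of $\mathcal B$, and the flow never leaves the ball.\qed

\end{document}
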